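# A Short Proof that Fitness Sharing Preserves the Equilibria of Infinite-Population Competitive Coevolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two infinite populations, each with finitely many genotypes, that meet in a round robin of win/loss games. They are at equilibrium when fitness is constant within each population. Rosin and Belew proved that "simple fitness" and "competitive fitness sharing" have the same equilibria in this model. We give a short, direct proof. The arithmetic mean loss rates of the two populations always sum to 1. At a shared equilibrium with no undefeated genotype, the same count shows that the harmonic mean loss rates also sum to 1. Loss rates must therefore be constant in each population. Undefeated genotypes occur at equilibrium only in the trivial case where one side wins every game.

## 1 Introduction

In competitive coevolution, two populations are scored by the contests that their members play against each other (Hillis, 1991). *Simple fitness* counts an individual's wins. *Competitive fitness sharing* (Rosin & Belew, 1995), which builds on earlier sharing schemes (Goldberg & Richardson, 1987; Smith, Forrest, & Perelson, 1993), attaches a fixed prize to each opponent and splits it among those who beat that opponent. The two rules can rank individuals quite differently, so it is natural to ask whether selection has the same resting points under both.

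Rosin and Belew (1996, Theorem 3) proved that it does, for infinite populations of finitely many genotypes in round-robin win/loss competition. It is easy to see that equal simple fitness gives equal shared fitness. The work lies in the converse, which they establish by contradiction, through a sequence of claims about the best and worst genotypes on each side.

In this paper, that argument is replaced by a double count and a sum of squares. The proof is self-contained and uses only finite sums.

The model, the theorem, the adjusted weights $x'_i, y'_j$ used below, the easy direction, and the observation that shared fitness averages to 1 are all due to Rosin and Belew. Our tools are classical. Summing a payoff by rows and by columns is the usual way to find the value of a constant-sum game from equalizing strategies (von Neumann & Morgenstern, 1944). The sum of squares expresses the inequality between the arithmetic and harmonic means (Hardy, Littlewood, & Pólya, 1934). Our contribution is to notice that these two tools together prove the theorem.

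The only earlier proof we know is that of Rosin and Belew, and we compare with the version in their technical report. We have not examined the journal version (Rosin & Belew, 1997) or the later game-theoretic discussions of fitness sharing (Ficici & Pollack, 2001; Ficici, 2004).

## 2 Motivation

The equivalence cannot be proved one population at a time. Give each side two genotypes, at fractions $1/3$ and $2/3$, and let first-population genotype $i$ beat second-population genotype $j$ exactly when $i=j$. Each first-population genotype then divides a prize equal to its own size, so both have shared fitness 1. Yet their simple fitnesses are $1/3$ and $2/3$. Under sharing, the imbalance appears only in the second population, whose fitnesses are $2$ and $1/2$.

A proof must therefore link the two sides. The link we use is that every game has exactly one winner and one loser. Weighting games by the population fractions turns this fact into a statement about arithmetic means of loss rates. Weighting them by the rewards paid under sharing turns it into a statement about harmonic means.

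## 3 Analysis

### 3.1 Model and Notation

Throughout, $i$ ranges over the finitely many genotypes of the first population and $j$ over those of the second. They are present in fractions $x_i>0$ and $y_j>0$, with $\sum_i x_i=\sum_j y_j=1$. Put $b_{ij}=1$ if $i$ beats $j$, and $b_{ij}=0$ if $j$ beats $i$. The *loss rates* of $i$ and $j$ are

$$u_i=\sum_j (1-b_{ij})\,y_j, \qquad v_j=\sum_i b_{ij}\,x_i .$$

Simple and shared fitness are both sums over beaten opponents:

$$si(i)=\sum_{j:\,b_{ij}=1} y_j=1-u_i, \qquad si(j)=\sum_{i:\,b_{ij}=0} x_i=1-v_j,$$

$$sh(i)=\sum_{j:\,b_{ij}=1} \frac{y_j}{v_j}, \qquad sh(j)=\sum_{i:\,b_{ij}=0} \frac{x_i}{u_i}.$$

A beaten opponent has a positive loss rate, so no denominator vanishes. The fractions form a *simple equilibrium* if $si$ is constant on each population, and a *shared equilibrium* if $sh$ is constant on each population.

### 3.2 Undefeated Genotypes

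Rosin and Belew set aside undefeated genotypes, that is, those with loss rate 0. We include them for completeness.

Under either rule, an undefeated genotype collects a positive reward from every opponent. Another member of its population can match it only by also beating every opponent. So either kind of equilibrium forces that population to win all games. Conversely, if one population wins all games, then members of the same population beat the same opponents, and both kinds of equilibrium hold. The two notions therefore agree whenever some genotype is undefeated.

### 3.3 The Two Kinds of Equilibrium Coincide

When all loss rates are positive, define the adjusted weights $x'_i=x_i/u_i$ and $y'_j=y_j/v_j$. Shared fitness is then simple fitness computed with these weights:

$$sh(i)=\sum_j b_{ij}\,y'_j, \qquad sh(j)=\sum_i (1-b_{ij})\,x'_i. \tag{1}$$

**Lemma 1** *If all loss rates are positive and $si$ is constant on each population, then so is $sh$.*

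**Proof:** All $u_i$ have a common value $u$, and all $v_j$ have a common value $v$. Hence $sh(i)=si(i)/v$ and $sh(j)=si(j)/u$. □

**Lemma 2** *If all loss rates are positive and $sh$ is constant on each population, then so is $si$.*

**Proof:** Every shared fitness equals 1, because $\sum_i x_i\,sh(i)=\sum_j v_jy'_j=1$ and $\sum_j y_j\,sh(j)=\sum_i u_ix'_i=1$.

Let $S=\sum_i x'_i$ and $T=\sum_j y'_j$. Sum the identity $1=b_{ij}+(1-b_{ij})$ over all pairs $(i,j)$, first with weights $x_iy_j$ and then with weights $x'_iy'_j$:

$$1=\sum_j y_jv_j+\sum_i x_iu_i, \tag{2}$$

$$ST=\sum_i x'_i\,sh(i)+\sum_j y'_j\,sh(j)=S+T. \tag{3}$$

Since $x'_iu_i=x_i$, expanding the square gives $\sum_i x'_i(u_i-1/S)^2=\sum_i x_iu_i-1/S$, and likewise for the second population. So, by (2),

$$\sum_i x'_i\Big(u_i-\frac1S\Big)^2+\sum_j y'_j\Big(v_j-\frac1T\Big)^2=1-\frac1S-\frac1T. \tag{4}$$

The right side is 0 by (3). Hence $u_i=1/S$ for all $i$ and $v_j=1/T$ for all $j$. □

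Together with Section 3.2, the lemmas give the theorem of Rosin and Belew.

**Theorem 3** *In the model of Section 3.1, for any finite sets of genotypes and any win/loss outcomes $b_{ij}$, the population fractions form a shared equilibrium if and only if they form a simple equilibrium.*

## 4 Interpretation

### 4.1 Comparison with the Original Proof

The numbers $1/S$ and $1/T$ are the harmonic mean loss rates of the two populations. Equation (2) says that the arithmetic means sum to 1, and (3) says that the harmonic means do too. A harmonic mean is strictly smaller than the arithmetic mean unless the averaged values are all equal, and (4) verifies this directly.

The original proof of this direction selects a best and a worst genotype in each population, and then has three stages:

1. It derives four inequalities among the simple fitnesses of these genotypes, by two contradiction arguments and symmetry.
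2. It examines the cases of equality to determine which opponents each extreme genotype can beat.
3. It obtains a final contradiction from the games played by the remaining genotypes.

None of these stages appears in the proof of Lemma 2. That proof singles out no genotype, has no cases, and never needs to determine who beats whom.

### 4.2 Draws and Absent Genotypes

Suppose that all loss rates are positive. Take $1-u_i$ and $1-v_j$ as the simple fitnesses, and (1) as the definition of shared fitness. Neither lemma uses the fact that outcomes are binary, so both hold for any $b_{ij}\in[0,1]$. This covers games in which a draw splits the point.

Under the same assumption, some fractions may also be zero, with equal fitness still demanded of the absent genotypes. Only the last sentence of the proof of Lemma 2 changes. The vanishing of (4) gives $x'_i(u_i-1/S)=0$, that is, $x_i=x'_i/S$, and likewise $y_j=y'_j/T$. Then $si(i)=sh(i)/T=1/T$ and $si(j)=sh(j)/S=1/S$ for every genotype, present or not. If nothing is demanded of absent genotypes, they can be deleted and Theorem 3 applies as stated.

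### 4.3 Near Equilibrium

Identity (4) and the first equality in (3) do not depend on equilibrium. They show that nearly equal shared fitness forces simple fitness to have small variance.

**Proposition 4** *Suppose that all loss rates are positive and that no shared fitness in either population exceeds $1+\varepsilon$. Then the variances of simple fitness in the two populations, weighted by the fractions, sum to at most $\varepsilon/(1+\varepsilon)$.*

**Proof:** The first equality in (3) gives $ST\le(1+\varepsilon)(S+T)$, so the right side of (4) is at most $\varepsilon/(1+\varepsilon)$. Since $u_i\le1$, we have $x'_i\ge x_i$. The first sum in (4) is therefore at least $\sum_i x_i(u_i-1/S)^2$. This is at least the variance of $u_i$, which equals the variance of $si(i)$. The second sum is treated in the same way. □

## 5 Conclusion

In the infinite-population round-robin model, sharing preserves equilibria because each game awards a total of one point. Apart from the trivial case in which one side wins everything, counting these points with two sets of weights makes the arithmetic and harmonic mean loss rates agree at any shared equilibrium. Simple fitness then has no room to vary. Like the original theorem, the result locates the equilibria and makes no claim about their stability or about finite populations.
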